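\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corollary}[theorem]{\sc Corollary}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\B{\mathcal{B}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Sharp limits on the response of the coincidence count to dependency between point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Dependency between two event sequences is often scored by counting the pairs of events that fall within a lag $\delta$ of each other. Messager, Georgiou and Berthouze calibrated this count for independent Bernoulli sequences. We determine how far an arbitrary dependency can move it when each sequence, taken alone, remains i.i.d. Let $v_X,v_Y$ be the Bernoulli variances and $v$ their minimum. For all record lengths $T\ge\delta\ge1$, the extreme expected counts differ from the independent value by $\pm\sqrt{v_Xv_Y}\,T\,(\gamma\log(1+v\delta)+O(1))$, where $\gamma$ is an explicit function of $T/\delta$ that tends to $4/\pi^2$. Identical sequences do not produce the logarithm, and we construct pairs that do. When $v\delta\to\infty$ and $T/\delta\to\infty$, this gives, with its sharp constant, the record length below which their Z-score detects no such dependency. Finally, with the lag and one rate fixed, the smallest long-run coincidence rate is zero up to an explicit value of the other rate, and is $\exp(-\Theta(1/\eps))$ at a small distance $\eps$ above it.
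\end{abstract}

\section{Introduction}

\noindent Functional networks of neurons or computers are commonly inferred by scoring each pair of components and linking those whose score is large. Messager, Georgiou and Berthouze~\cite{mgb} proposed a score based on the number of pairs of events separated by at most a given lag. They computed its mean and asymptotic variance under independence, proved a central limit theorem at fixed lag, and tested the resulting Z-score on a delayed common shock model. They emphasised its use with short recordings and sparse events. To know how far that use can be pushed, one needs the range of the statistic: how large, and how small, can dependency make it? \newline

\noindent The usual way to assess sensitivity is to choose a model of interaction. Tchouanti et al.~\cite{tlrt}, for example, bound the separation rate when jittered common events are injected into two Poisson processes. Such a bound says nothing about other dependencies. Dependent pairs with Poisson marginals have long been studied~\cite{gmw,bsm}, and the extreme correlations of two \emph{counts} are attained by monotone rearrangement~\cite{cjk}. However, the coincidence statistic adds up overlapping windows, which cannot be rearranged separately. For Gaussian vectors the extreme value of a bilinear form is a trace norm~\cite{op}. For sparse binary sequences this only gives an upper bound, and that bound diverges as the time bins shrink. We know of no earlier determination of the range for Bernoulli or Poisson marginals. \newline

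\noindent At low event density, the lower end of the range is an avoidance problem. Angel et al.~\cite{ahmww} found exactly when two alternating walkers on three sites can avoid each other. Liggett and Steif~\cite{ls} showed that intervals decide whether a stationary downward FKG measure on $\Z$ dominates a product measure. For lag one, a construction of Johnson and Talbot~\cite{jt} shows that two uniform random subsets of a long cycle, of equal density above $0.266\ldots$, are very likely to have a coincidence however they are coupled. These results concern whether coincidences can be avoided. Our concern is how many are forced. \newline

\noindent In this paper, we optimise over all joint laws with the given marginals. In Sections~\ref{s:model}--\ref{s:range} we find both extremes of the expected count, up to an error of the size produced by perfect synchrony (Theorem~\ref{t:range}). They exceed that size by a logarithmic factor, whose coefficient we obtain for every ratio of record length to lag. In Section~\ref{s:sparse} we show that the minimal coincidence rate leaves zero through a transition of infinite order (Theorem~\ref{t:sparse}). In Section~\ref{s:record} we deduce the shortest record on which the Z-score of~\cite{mgb} can respond at large lags. In Section~\ref{s:shock} we pass to Poisson processes and compare our examples with the common shock model.

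\section{Methods}

\subsection{Construction of the model}\label{s:model}

Fix $p_X,p_Y\in(0,1)$ and integers $1\le\delta\le T$. Write $q=1-p$, with any subscript, and
\[
v_X=p_Xq_X,\qquad v_Y=p_Yq_Y,\qquad v=\min(v_X,v_Y),\qquad w=2\delta+1.
\]
A \emph{coupling} is any joint law under which $X_1,\dots,X_T$ are i.i.d.\ Bernoulli$(p_X)$ and $Y_1,\dots,Y_T$ are i.i.d.\ Bernoulli$(p_Y)$. The coincidence count is
\[
|S_{T,\delta}|=\sum_{|i-j|\le\delta}X_iY_j,
\]
a sum of $A_{T,\delta}=Tw-\delta(\delta+1)$ terms. Put $\xi_i=(X_i-p_X)/\sqrt{v_X}$ and $\eta_j=(Y_j-p_Y)/\sqrt{v_Y}$. Under every coupling,
\begin{equation}\label{e:mean}
\E|S_{T,\delta}|=p_Xp_YA_{T,\delta}+\sqrt{v_Xv_Y}\,\E Q,\qquad Q=\sum_{|i-j|\le\delta}\xi_i\eta_j .
\end{equation}
Write $T=k\delta+r$ with $0\le r<\delta$, and define
\begin{equation}\label{e:Lambda}
e_k=\sum_{j=1}^k\Big|2\cos\frac{j\pi}{k+1}\Big|,\qquad
\gamma\Big(\frac T\delta\Big)=\frac{re_{k+1}+(\delta-r)e_k}{\pi T},\qquad
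\Lambda=\gamma\Big(\frac T\delta\Big)\,T\log(1+v\delta).
\end{equation}
The same formula defines a continuous function $\gamma$ on $[1,\infty)$. It has $\gamma(1)=0$ and $\gamma(2)=1/\pi$. Since $e_k=4k/\pi+O(1)$, we have $\gamma(x)=4/\pi^2+O(1/x)$. The limit is the familiar coefficient in the Lebesgue constants of Fourier series. \newline

\noindent In Sections~\ref{s:reduce} and~\ref{s:range}, all constants $C$ and all $O(\cdot)$ terms are absolute. For a real matrix $M$ we write $|M|=(M^{\mathsf T}M)^{1/2}$.

\subsection{Reduction to block sums and Gaussian approximation}\label{s:reduce}

Write each site as $i=u\delta+x$ with $1\le x\le\delta$. For each $u$, the sites with $x\le r$ form a \emph{cell} of the first type, and those with $x>r$ a cell of the second type. There are $k+1$ cells of length $r$ and $k$ of length $\delta-r$.

Let $m=\lceil1/v\rceil$, so that $1\le mv\le5/4$. Cut each cell, from the left, into \emph{full blocks} of $m$ sites and at most one shorter block. The two types of cell contain $n_1=\lfloor r/m\rfloor$ and $n_2=\lfloor(\delta-r)/m\rfloor$ full blocks. Let $\alpha$ and $\beta$ be the vectors, indexed by the full blocks $I$, with entries $m^{-1/2}\sum_{i\in I}\xi_i$ and $m^{-1/2}\sum_{i\in I}\eta_i$.

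Define antisymmetric matrices, with the subscript giving the size, by
\[
J_k(u,u')=\one\{u'=u+1\}-\one\{u'=u-1\},\qquad H_n(x,x')=\sgn(x-x').
\]
Then the following matrix is symmetric:
\[
K=\frac m2\big(J_{k+1}\otimes H_{n_1}\big)\oplus\frac m2\big(J_k\otimes H_{n_2}\big).
\]

\begin{lemma}\label{l:reduce}
Under every coupling, $\E|Q-\langle\alpha,K\beta\rangle|\le CT$. Moreover, $\tr|K|=\Lambda+O(T)$.
\end{lemma}

\begin{proof}
For $i=u\delta+x$ and $j=u'\delta+x'$ we have
\begin{align*}
\one\{|i-j|\le\delta\}={}&\tfrac12J(u,u')\sgn(x-x')\\
&+\one\{u=u'\}+\tfrac12\one\{|u-u'|=1\}+\tfrac12\one\{|i-j|=\delta\}.
\end{align*}
The form $\langle\alpha,K\beta\rangle$ retains the first term when $x$ and $x'$ index different full blocks within the same type of cell. What remains has three parts.

The first is the term with $|i-j|=\delta$. It contributes at most $T$ in $L^1$, because $\E|\xi_i\eta_j|\le1$.

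The second is a sum of $O(k)$ terms $c(\sum_{i\in I}\xi_i)(\sum_{j\in I'}\eta_j)$, where $|c|\le1$ and $I,I'$ are intervals of length at most $\delta$. These account for the two middle terms above, for cells of different types, and for a short block paired with the full blocks of an adjacent cell of its type. By Cauchy--Schwarz each contributes at most $\delta$, and $k\delta\le T$.

The third is the sign term between a block $I$, of length $m'\le m$, and its translates $I\pm\delta$. By symmetry assume $v=v_X$. Since $\E|\xi_i|=2\sqrt v$,
\[
\E\Big(\sum_{i\in I}|\xi_i|\Big)^2\le m'+4m'^2v\le6m'.
\]
The coefficient of each $\xi_i$ is at most three times the largest absolute partial sum of $\eta$ along the translated block. By Doob's inequality that maximum has $L^2$ norm at most $2\sqrt{m'}$. So each block contributes at most $Cm'$, and the first claim follows.

For the second claim, the singular values of $J_k$ are $|2\cos(j\pi/(k+1))|$, so $\tr|J_k|=e_k$. Next, $H_n=P+\dots+P^{n-1}$, where $P$ is the cyclic shift with a change of sign at the wrap-around, so that $P^n=-\mathrm{Id}$. The eigenvalues of $H_n$ are therefore $(1+\omega)/(1-\omega)$ with $\omega^n=-1$. Hence
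\[
\tr|H_n|=\sum_{j=1}^n\Big|\cot\frac{(2j-1)\pi}{2n}\Big|=\frac2\pi\,n\log(1+n)+O(n).
\]
For a cell of length $1\le s\le\delta$ and $n=\lfloor s/m\rfloor$, the bound $s\log(\delta/s)\le\delta$ gives
\[
mn\log(1+n)=s\log(1+vs)+O(s)=s\log(1+v\delta)+O(\delta).
\]
Substitute in $\tr|K|=\frac m2(e_{k+1}\tr|H_{n_1}|+e_k\tr|H_{n_2}|)$ and use $e_k\le2k$.
\end{proof}

\noindent Although $\tr|H_n|$ has order $n\log n$, the block sums can be made Gaussian at a cost of only order $n$. The proof uses the dyadic scheme of Koml\'os, Major and Tusn\'ady~\cite{kmt}.

\begin{lemma}\label{l:gauss}
Let $\zeta_1,\dots,\zeta_n$ be independent standardised Binomial$(m,p)$ variables with $mpq\ge1$. They can be coupled with a standard Gaussian vector $g$ so that $\E\langle\zeta-g,|H_n|(\zeta-g)\rangle\le Cn$.
\end{lemma}

\begin{proof}
First consider a sum of independent centred Bernoulli variables with variances $u_i$, and let $s^2=\sum u_i$. Skorokhod's embedding represents the sum as a Brownian motion $W$ at time $\tau=\sum\tau_i$. The $\tau_i$ are independent, with $\E\tau_i=u_i$ and $\E\tau_i^2\le Cu_i$. Thus
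\begin{equation}\label{e:sk}
\E(W_\tau-W_{s^2})^2=\E|\tau-s^2|\le Cs .
\end{equation}
Every hypergeometric variable is distributed as a sum of independent Bernoulli variables~\cite{vm}, so \eqref{e:sk} applies to it.

Extend $\zeta$ to length $N$, a power of two with $n\le N<2n$. Let $I$ be a dyadic interval of length $\ell\ge2$. Its Haar vector $h_I$ equals $\ell^{-1/2}$ on the left half of $I$ and $-\ell^{-1/2}$ on the right half. The interval represents $M=\ell m$ trials. Given their number of successes $N_I$, the number $N_I'$ in the left half is hypergeometric, with mean $N_I/2$ and variance
\[
s^2=\frac{N_I(M-N_I)}{4(M-1)}.
\]
Put $s_0^2=\E s^2=Mpq/4\ge\ell/4$. Then $\langle\zeta,h_I\rangle=(N_I'-N_I/2)/s_0$.

Generate these splits one at a time, from coarse to fine. By \eqref{e:sk}, each can be generated together with a variable $g_I$ which, given everything earlier, is standard normal and satisfies $\E(N_I'-N_I/2-sg_I)^2\le Cs$. The $g_I$ are then independent. As $s^2$ is a $\frac12$-Lipschitz function of $N_I$, we have $\E(s-s_0)^2\le\E|s^2-s_0^2|\le s_0$. It follows that
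\[
\E\big(\langle\zeta,h_I\rangle-g_I\big)^2\le C/s_0\le C\ell^{-1/2}.
\]
Let $g$ have Haar coefficients $g_I$ and an independent standard normal coefficient on the constant unit vector.

Let $f$ be the component of $\zeta-g$ at scale $\ell$, restricted to the first $n$ coordinates, and let $\Sigma_x=f_1+\dots+f_x$. Each $f_x$ and each $\Sigma_x$ involves at most one Haar coefficient. Therefore $\E f_x^2\le C\ell^{-3/2}$ and $\E\Sigma_x^2\le C\ell^{1/2}$. Since $(H_nf)_x=\Sigma_{x-1}+\Sigma_x-\Sigma_n$,
\[
\E\langle f,|H_n|f\rangle\le\big(\E\|f\|^2\,\E\|H_nf\|^2\big)^{1/2}\le Cn\ell^{-1/2}.
\]
For the constant component, $\E f_x^2=2/N$ and $\E\Sigma_x^2\le2N$, so the same argument gives $Cn$. Minkowski's inequality finishes the proof, because $\ell^{-1/4}$ is summable over powers of two.
\end{proof}

\subsection{Extreme values of the coincidence count}\label{s:range}

\begin{theorem}\label{t:range}
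There is an absolute constant $C$ such that the following hold for all $p_X,p_Y\in(0,1)$ and $1\le\delta\le T$.
\begin{enumerate}
\item[(i)] Every coupling satisfies $\E(|Q|-\Lambda)_+\le CT$.
\item[(ii)] For each choice of sign, some coupling satisfies $\E|Q\mp\Lambda|\le CT$.
\end{enumerate}
In particular, the maximum and minimum of $\E|S_{T,\delta}|$ over all couplings are
\[
p_Xp_YA_{T,\delta}\pm\sqrt{v_Xv_Y}\;T\,\Big(\gamma(T/\delta)\log(1+v\delta)+O(1)\Big).
\]
\end{theorem}

\begin{proof}
Let $\|f\|_K^2=\langle f,|K|f\rangle$. Write $K=|K|U$, where $U$ is symmetric and orthogonal and commutes with $|K|$. Then $U$ preserves $\|\cdot\|_K$, and
\begin{equation}\label{e:polar}
\pm\langle\alpha,K\beta\rangle=\tfrac12\|\alpha\|_K^2+\tfrac12\|\beta\|_K^2-\tfrac12\|\alpha\mp U\beta\|_K^2 .
\end{equation}
The entries of $\alpha$ are independent and standardised, with fourth moment at most $3+1/(mv)\le4$. So $\|\alpha\|_K^2$ has mean $\tr|K|$ and variance at most $3\tr K^2$. This is at most $T^2$, since $K$ has at most $(T/m)^2$ entries, each of size at most $m/2$. The same holds for $\beta$. With Lemma~\ref{l:reduce}, equation \eqref{e:polar} gives, under every coupling,
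\begin{equation}\label{e:defect}
\E\,\Big|\pm Q-\Lambda+\tfrac12\|\alpha\mp U\beta\|_K^2\Big|\le CT.
\end{equation}
This proves (i).

For (ii), note that $|J_k|\le2\,\mathrm{Id}$. Hence $|K|$ is at most $m$ times the direct sum of one matrix $|H_{n_1}|$ or $|H_{n_2}|$ for each cell. Applying Lemma~\ref{l:gauss} independently in each cell, we couple $X$ with a standard Gaussian vector $g$ so that $\E\|\alpha-g\|_K^2\le CT$. In the same way we couple $Y$ with a standard Gaussian vector $g'$ so that $\E\|\beta-g'\|_K^2\le CT$.

Now draw $g$ and set $g'=\pm Ug$, which is again standard Gaussian. Draw $X$ from its conditional law given $g$, and $Y$ from its conditional law given $g'$. This is a coupling, and
\[
\alpha\mp U\beta=(\alpha-g)\mp U(\beta-g').
\]
So $\E\|\alpha\mp U\beta\|_K^2\le CT$, and (ii) follows from \eqref{e:defect}. The last statement follows from \eqref{e:mean}.
\end{proof}

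\subsection{The minimal coincidence rate at low event density}\label{s:sparse}

When $v\delta$ is bounded, the error term in Theorem~\ref{t:range} hides the behaviour of the minimum. We now fix $\delta\ge1$ and $p_X$, and let positive constants $c,C$ depend on both. Define
\[
\kappa=\min\sum_{|j|\le\delta}\P\{X_0=Y_j=1\},
\]
where the minimum is over jointly stationary couplings on $\Z$. It is attained by compactness. Any coupling of length $n\ge\delta$ yields a stationary one, by concatenating independent copies and applying a uniform shift. Together with restriction, this shows that
\begin{equation}\label{e:concat}
n\kappa-w^2\le\min\E|S_{n,\delta}|\le n\kappa .
\end{equation}

\noindent A \emph{burst} is a maximal string of events whose successive spacings are at most $w$. At rate $p$, the burst with spacings $d_1,d_2,\dots$ has probability $q^w\prod pq^{d_i-1}$. Its \emph{span} $R=\sum d_i$ has generating function
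\[
\phi_p(u)=\frac{q^w}{1-\sum_{d=1}^wpq^{d-1}u^d}=\frac{q^w(1-qu)}{1-u+pq^wu^{w+1}} .
\]
Let $\rho=\rho(p)\in(0,1)$ be the unique solution of $\sum_{d=1}^wpq^{d-1}\rho^{-d}=1$. Then $q^{-w}\rho^{-a}\P\{R=a\}$ is a renewal sequence. Its first $w$ terms are positive, and each later term is a weighted average of the preceding $w$. Consequently, uniformly for $p$ in compact subsets of $(0,1)$,
\begin{equation}\label{e:span}
c\rho^a\le\P\{R=a\}\le\rho^a\qquad(a\ge0).
\end{equation}
Define the critical rate by $p_*=1-\rho(p_X)$. Thus
\begin{equation}\label{e:crit}
p_Y\le p_*\quad\Longleftrightarrow\quad\sum_{d=1}^wp_Xq_X^{d-1}q_Y^{-d}\le1 .
\end{equation}

\noindent We work on the cycle $\Z_n$, with $n$ large, and identify binary sequences with subsets. Let $V(X)$ be the set of sites at distance more than $\delta$ from $X$. There is no coincidence exactly when $Y\subset V(X)$.

The \emph{closure} $\overline F$ of a set $F$ is obtained by filling every gap of fewer than $w$ empty sites. It is the smallest \emph{closed} set containing $F$, a set being closed if it equals its closure. Call $F$ \emph{proper} if $\overline F$ is neither empty nor all of $\Z_n$.

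Let $\nu_{p,t}$ be the law of the following closed set. Take the closure of a Bernoulli$(p)$ set. Then, independently with probability $t$, extend by one site to the right each run that is followed by at least $w+1$ empty sites. The next lemma says that at the critical rate there is still room for these extensions.

\begin{lemma}\label{l:tile}
There is $t_0\in(0,\frac12]$, independent of $n$, such that a Bernoulli$(p_X)$ set $X$ and a set $F\sim\nu_{p_*,t_0}$ can be coupled with $\P\{F\not\subset V(X)\}\le Ce^{-cn}$.
\end{lemma}

\begin{proof}
Put $h_j=\sum_{i=0}^jq_X^iq_*^{j-i}$. The equation $\rho(p_X)=q_*$ says that $(1-q_X)h_{w-1}=q_*^w$, that is, $h_{w-1}=h_w$. This is symmetric in the two rates, so $\rho(p_*)=q_X$. Multiplying it by $q_X-q_*$ shows that $p_Xq_X^w$ and $p_*q_*^w$ have a common value $\chi$. Hence
\begin{equation}\label{e:psi}
\psi(u):=\frac{p_X}{(1-q_Xu)\phi_{p_*}(u)}
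=\frac{p_Xp_*\,(1-u+\chi u^{w+1})}{\chi\,(1-q_Xu)(1-q_*u)}
=\frac{p_*}{(1-q_*u)\phi_{p_X}(u)} .
\end{equation}
By the first expression and $\rho(p_*)=q_X$, the coefficient of $u^s$ is
\[
p_Xq_*^{-w}q_X^s\sum_{s<d\le w}p_*q_*^{d-1}q_X^{-d}.
\]
This is positive for $0\le s<w$ and zero otherwise. Also $\psi(1)=1$. So $\psi$ is the generating function of a random variable $D$ with $\P\{D=1\}>0$.

Independently of $D$ and of each other, take an $X$-burst at rate $p_X$ and a $Y$-burst at rate $p_*$, with spans $R_X$ and $R_Y$. By \eqref{e:psi},
\begin{equation}\label{e:geom}
\P\{R_Y+D=g\}=p_Xq_X^g,\qquad \P\{R_X+D=g\}=p_*q_*^g\qquad(g\ge0).
\end{equation}
Form a \emph{tile} consisting, in order, of the $Y$-burst, $\delta+D$ empty sites, the $X$-burst and $\delta$ empty sites. When tiles are laid end to end there are no coincidences. Each $X$-burst is preceded by $w+R_Y+D$ zeros of $X$, and each $Y$-burst is followed by $w+R_X+D$ zeros of $Y$.

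For $g\ge1$, \eqref{e:span} gives
\[
\theta_g:=\P\{D\ge1\mid R_X+D=g\}\ge\frac{\P\{D=1\}\,\P\{R_X=g-1\}}{p_*q_*^g}\ge c .
\]
Choose $t_0\in(0,\frac12]$ below every $\theta_g$. In a tile with $D\ge1$ and $R_X+D=g$, flag the site after the $Y$-burst with probability $t_0/\theta_g$. A flagged site is at distance more than $\delta$ from $X$. Given the $Y$-burst and $g\ge1$, the flag has probability exactly $t_0$.

Give each tiling of $\Z_n$ the product of the probabilities of its tiles, and let $F$ be $\overline Y$ together with the flagged sites. Then $F\subset V(X)$. By \eqref{e:geom}, the total weight of the tilings with a given proper $X$ is the product over its bursts of the burst probability times $p_Xq_X^g$, where $w+g$ zeros precede the burst. This is exactly the Bernoulli probability of $X$. In the same way, the marginal of $F$ is $\nu_{p_*,t_0}$ restricted to proper sets. The missing mass is $\P\{X\text{ is not proper}\}\le Ce^{-cn}$, and we couple it arbitrarily.
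\end{proof}

\noindent We next trade the extensions for an increase in the rate. The method is the comparison of pivotal probabilities due to Aizenman and Grimmett~\cite{ag}. Here a pivotal site has to be transported across a gap or a run, which costs a factor $L$.

\begin{lemma}\label{l:ag}
Let $\B$ be an increasing family of subsets of $\Z_n$, and let $G(p,t)=\nu_{p,t}(\B)$. For $p_*\le p\le(1+p_*)/2$, $0\le t\le\frac12$ and integers $L\ge10w$, $n\ge30L$,
\[
0\le\partial_tG\qquad\text{and}\qquad\partial_pG\le C_1L\,\partial_tG+Cne^{-cL}.
\]
The constants do not depend on $\B$, $L$ or $n$.
\end{lemma}

\begin{proof}
Write $\nu=\nu_{p,t}$. For a proper closed set $F$, the probability $\nu(F)$ is a product over its runs. A run of $a+1$ sites followed by $w+g$ empty sites contributes
\begin{equation}\label{e:factor}
\P\{R=a\}\,pq^g\big(1-t\one\{g\ge1\}\big)+t\,\P\{R=a-1\}\,pq^{g+1}.
\end{equation}
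The two terms correspond to an unextended and an extended run. By \eqref{e:span}, both the first term and the sum are comparable to $\rho^aq^g$. Hence two proper closed sets that differ at a bounded number of sites have comparable probabilities.

Call $(F',j)$ a \emph{pivot} if $F'$ is closed, contains $j$, misses $[j+1,j+w+1]$, and satisfies $F'\notin\B$ and $F'\cup\{j+1\}\in\B$. Realise the extensions with one independent coin per site. Given the outcome $F'$, the run ending at $j$ is unextended with probability at least $c$, by \eqref{e:factor}. In that case the coin at $j$ is pivotal. Russo's formula gives
\begin{equation}\label{e:dt}
\partial_tG\ge c\sum_{\text{pivots }(F',j)}\nu(F').
\end{equation}
Changing the Bernoulli variable at a site $i$ changes the outcome only within distance $w$ of $i$. Therefore
\begin{equation}\label{e:dp}
\partial_pG\le q^{-1}\sum_i\nu\big\{F:\ F\notin\B,\ \overline{F\cup[i-w,i+w]}\in\B\big\}.
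\end{equation}
Discard the pairs $(F,i)$ for which some $L$ consecutive sites within distance $10L$ of $i$ are all occupied or all empty. In the first case the underlying Bernoulli set has no $w+1$ consecutive zeros there, and in the second it has no event there. So these pairs contribute at most $Cne^{-cL}$. We map each remaining pair in \eqref{e:dp} to a pivot.

Add the sites of $[i-w,i+w]$ to $F$ one at a time, taking the closure each time. We find a closed set $F_1\notin\B$ and a site $x\in[i-w,i+w]$ with $\overline{F_1\cup\{x\}}\in\B$. Let $j_-<x<j_+$ be the nearest sites of $F_1$, and put $j_0=j_+-w-1\ge j_-$. Move one event across the gap by setting
\[
W_j=\overline{F_1\cup\{j\}}\qquad(j_-\le j\le\min(x,j_0)).
\]
If $x\le j_0$, this sequence ends in $\B$. Otherwise let $W=\overline{F_1\cup[j_0,j_+]}$, which belongs to $\B$, and let $j_1$ be the end of the run of $F_1$ that starts at $j_+$. Continue the sequence by moving a gap across that run:
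\[
W_j=W\setminus[j+1,j+w]\qquad(j_0\le j\le j_1).
\]
The two definitions agree at $j_0$, and $W_{j_1}=W\in\B$.

Since $W_{j_-}=F_1\notin\B$, in either case some $j$ has $W_j\notin\B$ and $W_{j+1}\in\B$. Take the first such $j$ and let $F'=W_j\setminus\{j+w+1\}$. This set is closed, contains $j$, misses $[j+1,j+w+1]$ and is not in $\B$. If $j<j_0$, then $F'\cup\{j+1\}$ is closed and contains $F_1\cup\{j+1\}$, so it contains $W_{j+1}$. If $j\ge j_0$, it equals $W_{j+1}$. Thus $(F',j)$ is a pivot.

Because long runs and gaps were discarded, $|j-i|\le3L$. The sets $F$ and $F'$ differ only within distance $3w$ of $i$ or of $j$; note that $W$ is used only when $j_+-x\le w$. Both sets are proper, since $F$ has occupied and empty sites between $i+5L$ and $i+7L$. Hence $\nu(F)\le C\nu(F')$, and each pivot comes from at most $CL$ pairs $(F,i)$. Comparing \eqref{e:dp} with \eqref{e:dt} completes the proof.
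\end{proof}

\begin{theorem}\label{t:sparse}
Fix $\delta\ge1$ and $p_X\in(0,1)$. Then $\kappa=0$ if and only if $p_Y\le p_*$. There are $c,C,\eps_0>0$, depending on $\delta$ and $p_X$, such that
\[
e^{-C/\eps}\le\kappa\le e^{-c/\eps}\qquad\text{for }p_Y=p_*+\eps,\quad0<\eps<\eps_0 .
\]
\end{theorem}

\begin{proof}
A set with law $\nu_{p_*,t_0}$ contains a Bernoulli$(p_*)$ set, and $|S_{n,\delta}|\le wn$. So Lemma~\ref{l:tile} and \eqref{e:concat}, with $n\to\infty$, give $\kappa=0$ at $p_Y=p_*$. Thinning $Y$ gives the same for smaller rates.

Now let $p_Y=p_*+\eps<1$ with any $\eps>0$. We compare two exponential rates, as in~\cite[Theorem 3.1]{ahmww}. By \eqref{e:span}, with probability at least $c_0q_*^\ell$, where $0<c_0<1$, the sequence $X$ has events at $1$ and $\ell$ joined by spacings of at most $w$. Any event of $Y$ in $[1,\ell]$ then makes a coincidence. Hence
\[
\ell\kappa\ge c_0q_*^\ell-q_Y^\ell\ge q_*^\ell\,(c_0-e^{-\eps\ell}).
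\]
Taking $\ell=\lceil\eps^{-1}\log(2/c_0)\rceil$ proves that $\kappa>0$ and gives the lower bound.

For the upper bound, take $L=\lfloor t_0/(C_1\eps)\rfloor$ with $\eps$ small, and $n\ge30L$. Integrate Lemma~\ref{l:ag} along the segment from $(p_*,t_0)$ to $(p_Y,0)$, and then apply Lemma~\ref{l:tile}. For every increasing family $\B$,
\[
\P\{Y\in\B\}\le G(p_Y,0)\le G(p_*,t_0)+Cne^{-cL}\le\P\{V(X)\in\B\}+Cne^{-c_2L},
\]
for some $c_2>0$. By Strassen's theorem~\cite{str}, the minimum of $\P\{Y\not\subset V(X)\}$ over couplings equals the maximum of $\P\{Y\in\B\}-\P\{V(X)\in\B\}$ over increasing families. Therefore \eqref{e:concat} gives $\kappa\le Cne^{-c_2L}+w^2/n$. Choose $n=\lceil e^{c_2L/2}\rceil$, which exceeds $30L$ for small $\eps$.
\end{proof}

\section{Results}

\subsection{The shortest record on which the Z-score can respond}\label{s:record}

After rearrangement, the variance found in~\cite{mgb} and the Z-score defined there are
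\[
\sigma_\delta^2=wv_Xv_Y+w^2(p_Y^2v_X+p_X^2v_Y),\qquad
Z=\frac{|S_{T,\delta}|-\hat p_X\hat p_YA_{T,\delta}}{\hat\sigma_\delta\sqrt T}.
\]
Hats indicate that the observed event frequencies replace the rates. We set $Z=0$ if $\hat\sigma_\delta=0$. For a fixed significance threshold $z>0$, put
\[
T_*=\frac{\pi^4z^2\,\sigma_\delta^2}{16\,v_Xv_Y\log^2(v\delta)} .
\]

\begin{corollary}\label{c:record}
Let the parameters vary so that $v\delta\to\infty$ and $T/\delta\to\infty$.
\begin{enumerate}
\item[(i)] If $\limsup T/T_*<1$, then $\P\{|Z|\ge z\}\to0$ uniformly over all couplings.
\item[(ii)] If $\liminf T/T_*>1$, there are couplings with $\P\{Z\ge z\}\to1$ and couplings with $\P\{Z\le-z\}\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $d_i$ be the number of $j\in[1,T]$ with $|i-j|\le\delta$, minus its average $A_{T,\delta}/T$. That number equals $w$ for all but $2\delta$ sites, so $\|d\|^2\le w^3$. With bars denoting sample means, the numerator of $Z$ is
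\[
\sqrt{v_Xv_Y}\,\big(Q-A_{T,\delta}\bar\xi\bar\eta\big)+p_Y\sqrt{v_X}\,\langle\xi,d\rangle+p_X\sqrt{v_Y}\,\langle\eta,d\rangle .
\]
After division by $\sigma_\delta\sqrt T$, each of the last two terms has $L^2$ norm at most $\sqrt{w/T}\to0$. Also $\E|A_{T,\delta}\bar\xi\bar\eta|\le T=o(\Lambda)$. Since $vT\to\infty$, the estimates of $p_X,q_X,p_Y,q_Y$ have vanishing relative error, so $\hat\sigma_\delta/\sigma_\delta\to1$ in probability. Finally, $\gamma(T/\delta)\to4/\pi^2$. Hence, uniformly over couplings,
\[
Z=(1+o_{\P}(1))\,z\sqrt{T/T_*}\,\Big(\frac Q\Lambda+o_{\P}(1)\Big)+o_{\P}(1).
\]
Both claims now follow from Theorem~\ref{t:range} and Markov's inequality.
\end{proof}

\noindent The range in (i) is wide, because $T_*/\delta$ is at least of order $v\delta/\log^2(v\delta)$. So a record may contain arbitrarily many lag windows and still be too short for any coupling to be detected.

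This blind range comes from the normalisation. Estimating the rates reduces the variance of the count, as is known from~\cite{trgr}, and $\sigma_\delta$ does not reflect the reduction. When the rates are known, the score $Q/\sqrt{A_{T,\delta}}$ has mean zero and variance one under independence. Under the couplings of Theorem~\ref{t:range}(ii) it diverges as $v\delta\to\infty$, even for $T=2\delta$.

\subsection{Comparison with the delayed common shock model}\label{s:shock}

The constant in Theorem~\ref{t:range} does not depend on the rates, so the result survives the passage to continuous time. The details are in Appendix~\ref{a:poisson}.

\begin{corollary}\label{c:poisson}
Consider two Poisson processes of rates $\lambda_X,\lambda_Y>0$, and let $\lambda=\min(\lambda_X,\lambda_Y)$. Count the pairs of events, one from each process, at distance less than $\tau$.
\begin{enumerate}
\item[(i)] For $0<\tau\le T$, the supremum and infimum over couplings of the expected count on $[0,T]$ are
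\[
\lambda_X\lambda_Y(2\tau T-\tau^2)\pm\sqrt{\lambda_X\lambda_Y}\;T\,\big(\gamma(T/\tau)\log(1+\lambda\tau)+O(1)\big),
\]
with an absolute implied constant.
\item[(ii)] A coupling on the whole line with no such pair exists if and only if
\[
\int_0^{2\tau}\lambda_Xe^{(\lambda_Y-\lambda_X)s}\,ds\le1 .
\]
For equal rates the condition is $2\lambda\tau\le1$.
\end{enumerate}
\end{corollary}

\noindent In the delayed common shock model, the expected count exceeds its independent value only through pairs formed by the two copies of one shock. The excess is therefore at most $\lambda T$, whatever the law of the delays. For $T\ge2\tau$, the extreme couplings beat every such model by a factor of order at least $\log(\lambda\tau)$ as $\lambda\tau\to\infty$.

The discrete comparison is just as simple. Identical sequences have $\E Q=T$, whereas the maximum is $(4/\pi^2+o(1))\,T\log(v\delta)$ in the regime of Corollary~\ref{c:record}. The reason is that the band matrix has eigenvalues of both signs. Their contributions largely cancel when $X=Y$, and the reflection $U$ makes them add.

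\section{Discussion}

We have bounded what any dependency between two Bernoulli or Poisson processes can do to their coincidence count, and have built pairs that attain the bound to leading order when the logarithmic term dominates. Perfect synchrony is then far from extremal, so the count should not be read as a measure of closeness to synchrony. The same bound gives the sharp minimal record length for the Z-score of~\cite{mgb} at large lags. At low density the count can be suppressed entirely, and just above the critical rate it can still be made exponentially small. \newline

\noindent The results have three limitations. First, we do not identify the $O(1)$ term in Theorem~\ref{t:range}, or matching constants in the exponents of Theorem~\ref{t:sparse}. Second, each extreme coupling is tuned to one lag, and we make no claim about its behaviour at other lags. Third, Corollary~\ref{c:record} concerns this particular Z-score and does not limit other tests of independence.

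\appendix
\section{From bins to Poisson processes}\label{a:poisson}

Recording which bins of width $b$ are occupied turns a Poisson process of rate $\lambda_X$ into a Bernoulli sequence with $p_X=1-e^{-\lambda_Xb}$, and likewise for $Y$. Every coupling of the processes gives a coupling of the sequences. Conversely, every coupling of the sequences lifts to the processes, by sampling each process given its own bins.

\begin{proof}[Proof of Corollary~\ref{c:poisson}]
(i) Take $b=T/n$ and $\delta=\lceil\tau/b\rceil$, with $n\to\infty$. Unless some bin holds two events of one process, the continuous count lies between $|S_{n,\delta-2}|$ and $|S_{n,\delta}|$. The exceptional event has probability tending to zero. All three counts are at most the product of the two total numbers of events, which is bounded in $L^2$ uniformly over couplings. So the exceptional event contributes $o(1)$ to each expectation, uniformly. Now apply Theorem~\ref{t:range} at both lags. The result follows from $v\delta\to\lambda\tau$, $n\sqrt{v_Xv_Y}\to T\sqrt{\lambda_X\lambda_Y}$ and the continuity of $\gamma$.

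(ii) If $b\to0$ and $b\delta\to\tau$, the sum in \eqref{e:crit} converges to the stated integral. Suppose that a coupling without close pairs exists. With $b=\tau/(\delta+1)$, its binned sequences have no coincidence at lag $\delta$, so $\kappa=0$ by \eqref{e:concat}. By Theorem~\ref{t:sparse} the sum is at most one, and hence so is the integral.

Suppose next that the integral is less than one. Take $b=\tau/\delta$ with $\delta$ large, and lift a stationary coupling with no coincidences. Events of different processes lie in bins at least $\delta+1$ apart, hence at distance at least $\tau$.

If the integral equals one, apply this at lags $\tau'\uparrow\tau$. The resulting couplings are tight, because their marginals are fixed. For each $\tau''<\tau$, having no pair at distance less than $\tau''$ is a closed condition in the vague topology. Any weak limit is therefore the required coupling.
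\end{proof}

\end{document}
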